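\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\inn}{int}
\DeclareMathOperator{\RC}{RC}
\DeclareMathOperator{\NC}{NC}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Ratio Cuts and Normalized Cuts from a Single Minibatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every clustering of a random minibatch extends to the whole graph with almost no loss in quality. The statement holds for any graph with weights in $[0,1]$, for any number of clusters, and for each cluster separately. The extension is a probabilistic assignment, computed in one pass that holds three batches at a time. As a consequence, a batch of size $b$ determines the optimal $k$-way normalized cut within a factor $1\pm\varepsilon$ once $c\varphi\gtrsim\varepsilon^{-2}\log^5 b$. Here $c$ is the smallest expected degree inside a batch and $\varphi$ is the optimal average conductance. The ratio cut satisfies a similar bound when each optimal cluster has polylogarithmically many points in the batch. The condition on $c\varphi$ is optimal up to the logarithmic factor. Earlier sampling theorems for general graphs either have an error proportional to the total edge weight or lose a factor $n^{o(1)}$ in the conductance.
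\end{abstract}

\section{INTRODUCTION}

Graph-based clustering looks for groups of samples whose boundary is light compared with their size. The ratio cut \citep{hk} and the normalized cut \citep{sm} are the standard ways to measure this. On large datasets they are often optimized from minibatches. SpectralNet \citep{sn} does so for the spectral relaxation. The PRCut algorithm of \citet{prcut} drops that relaxation, treats the assignments as independent random variables, and descends an upper bound on the expected ratio cut.

The aim of these methods is to cluster without the full graph and without large batches. It is therefore important to know how large a batch must be before its good cuts reflect good cuts of the graph. The value of one fixed clustering is easy to estimate. An optimizer, however, chooses among exponentially many clusterings after it has seen the batch. It may route a boundary through gaps that the sampling created. The cuts of interest are also a small fraction of the total weight, so an error that is negligible for the whole graph can exceed the quantity being minimized.

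In this paper we determine the required batch size up to logarithmic factors, without any model for the data. Let $c$ be the smallest expected degree of a vertex inside a batch of size $b$. We show that \emph{every} partition $A_1,\dots,A_k$ of the batch extends to a random partition $C_1,\dots,C_k$ of the graph such that, for each $\ell$,
\[
\E\big[\text{conductance of }C_\ell\big]\le(1+\varepsilon)\big(\text{conductance of }A_\ell\text{ in the batch}\big)+O\Big(\frac{\log^5b}{\varepsilon c}\Big).
\]
The error does not involve the number of vertices, the number of clusters, their sizes, or a spectral gap. What matters is how many cut edges a batch vertex sees. About $\varepsilon^{-2}$ of them are necessary, and $\varepsilon^{-2}\log^5b$ are sufficient. Above this level, any $\alpha$-approximation algorithm can be run on one batch, and its output extends to an $\alpha(1+\varepsilon)$-approximation on the whole graph.

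\section{BACKGROUND}

Let $G$ be a graph on a set $V$ of $n$ vertices. Its similarity matrix $W\in[0,1]^{V\times V}$ is symmetric with zero diagonal, and $d_{\min}$ is its smallest row sum. We identify sets with indicator vectors and pad vectors with zeros where needed. For $x\in[0,1]^V$ put
\[
|x|=\sum_ix_i,\qquad \cut(x)=x^\top W(\one-x),\qquad \inn(x)=x^\top Wx .
\]
The \emph{ratio} and the \emph{conductance} of a set $C$ are
\[
\rho(C)=\frac{\cut(C)}{|C|},\qquad \phi(C)=\frac{\cut(C)}{\cut(C)+\inn(C)},
\]
with $\phi(C)=1$ if its denominator vanishes. The optimal ratio cut $\RC_k(G)$ and normalized cut $\NC_k(G)$ are the minima of $\sum_\ell\rho(C_\ell)$ and $\sum_\ell\phi(C_\ell)$ over partitions into $k$ nonempty clusters. We omit the customary factor $1/2$.

A \emph{soft assignment} on $S\subseteq V$ is a matrix in $[0,1]^{S\times k}$ whose rows sum to one. To \emph{round} it is to draw the label of each vertex independently from its row. If $P$ is a soft assignment on $V$ with columns $P_\ell$, the ratio-cut loss of PRCut is a fixed multiple of $\sum_\ell\cut(P_\ell)/|P_\ell|$.

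An epoch has $B\ge3$ batches $S_0,\dots,S_{B-1}$. Each vertex picks its batch uniformly and independently. We write
\[
p=1/B,\qquad b=pn,\qquad c=p\,d_{\min}.
\]
The subgraph induced by $S_0$ is $G_0$, and $\cut_0,\rho_0,\phi_0$ are computed in $G_0$. We set $\NC_k(G_0)=k$ if $|S_0|<k$. Statements about conductance assume $c>0$. Throughout, $b$ exceeds a sufficiently large absolute constant, logarithms are natural, and $O(\cdot)$ hides absolute constants only.

\section{RELATED WORK}

Sampling \emph{edges} at a suitable rate preserves all cuts within $1\pm\varepsilon$ \citep{karger}. Both graphs then have the same vertices, so each cut of the sample is already a cut of the graph. A minibatch samples \emph{vertices}. Its cuts leave almost all of $V$ unlabelled, and the missing labels have to be constructed.

Vertex sampling is best understood for Max-Cut and related problems. \citet{ggr}, \citet{afkk} and \citet{rv} treated dense graphs, and \citet{fs} and \citet{bhhs} treated graphs of a given degree. The optimal rate was found recently. \citet{bk} show that $O(\delta^{-2})$ vertices give additive error $\delta n^2$, and that $O(\delta^{-2}n/\bar d)$ vertices give a $(1\pm\delta)$-approximation of Max-Cut at average degree $\bar d$. See also \citet{bw} and \citet{he}.

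In these results the error is a fraction $\delta$ of $n^2$ or of the total weight. Suppose that such a bound is granted for cuts with size constraints in a regular graph. To resolve a cluster of size $s$ and conductance $\varphi$ within $1\pm\varepsilon$, one needs $\delta\approx\varepsilon\varphi s/n$, hence $c\gtrsim(n/s)^2/(\varepsilon\varphi)^2$. We need $c\gtrsim\log^5b/(\varepsilon^2\varphi)$ for every $s$. Size-sensitive bounds are known for independent sets \citep{bs} and, with a polylogarithmic gap, for sparse induced subgraphs \citep{seth}. They concern the inside of a set and not its boundary.

The closest result on conductance is due to \citet{ckl}. They show that a graph of conductance $\zeta$ keeps conductance $\zeta/n^{o(1)}$ under vertex sampling when $c\ge n^{o(1)}/\zeta$. Our case $k=2$ gives conductance $\zeta/3$ when $c\gtrsim\log^5b/\zeta$. For geometric graphs on a Euclidean domain, \citet{gt} prove asymptotic consistency of ratio cuts. \citet{prcut} and \citet{ghriss} bound the expected cut of a given soft assignment, and the latter also bounds the minibatch error of its envelope for a fixed assignment.

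Our proof borrows several ideas. Turning a cut problem into a linear program by prescribing neighborhood counts goes back to \citet{akk}. Proving by minimax that a sampled set has a fractional model follows \citet{gowers} and \citet{rttv}. We also use Maurey's empirical method \citep{pisier}, chaining \citep{dudley}, and deviation bounds with a multiplicative offset \citep{sst,lrs}. The main new step is to control the boundary of a cluster at a cost proportional to its own size, although the boundary involves all of its complement.

\section{PROPOSED METHOD}

Fix $\eta\in(0,1/10]$ and let
\[
\gamma=\frac1{1-\eta},\qquad\Lambda=\frac{K_0\log^5b}{\eta},
\]
where $K_0\ge1$ is a sufficiently large absolute constant. Let $A_1,\dots,A_k$ be any partition of $S_0$ into nonempty sets. We write $a_\ell=\one_{A_\ell}$, $\bar a_\ell=\one_{S_0}-a_\ell$ and $\sigma_\ell=|A_\ell|+\Lambda$.

\subsection{Labelling a new batch}

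We label each batch $S_t$, $t\ge1$, so that a set of observer vertices sees about the same weight to each cluster in $S_t$ as in $S_0$. The observers are $J_t=S_0\cup S_t\cup S_{\tau(t)}$, where $\tau(1)=2$ and $\tau(t)=t-1$ otherwise.

Write $\alpha\simeq\beta$ for $|\alpha-\beta|\le\eta\alpha+\Lambda$. This is a pair of linear inequalities. For $\alpha,\beta\ge0$ it implies
\begin{equation}\label{eq:sym}
\alpha\le\gamma(\beta+\Lambda),\qquad\beta\le\gamma(\alpha+\Lambda).
\end{equation}
The program $\mathrm{LP}_t$ asks for a soft assignment $X$ on $S_t$, with columns $x_\ell$ and complements $\bar x_\ell=\one_{S_t}-x_\ell$, such that for all $\ell$ and all $j\in J_t$,
\begin{gather}
|x_\ell|\simeq|a_\ell|,\qquad(Wx_\ell)_j\simeq(Wa_\ell)_j,\qquad(W\bar x_\ell)_j\simeq(W\bar a_\ell)_j,\label{eq:lp1}\\
x_\ell^\top W\bar a_\ell\le\gamma^3\big(\cut_0(A_\ell)+3\Lambda\sigma_\ell\big).\label{eq:lp2}
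\end{gather}

\begin{algorithm}[t]
\caption{Minibatch extension}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Batches $S_0,\dots,S_{B-1}$, a partition $A_1,\dots,A_k$ of $S_0$, accuracy $\eta$
\STATE Set the rows of $P$ in $S_0$ to the given hard labels
\FOR{$t=1,\dots,B-1$}
\STATE Compute the similarities within $J_t$
\STATE Set the rows of $P$ in $S_t$ to any solution of $\mathrm{LP}_t$, or to any soft assignment if there is none
\STATE Round these rows
\ENDFOR
\RETURN The resulting clusters $C_1,\dots,C_k$, which satisfy $C_\ell\cap S_0=A_\ell$
\end{algorithmic}
\end{algorithm}

\subsection{Comparison of two batches}\label{sec:comp}

Two facts are needed to analyze Algorithm~\ref{alg}. The programs must be feasible for every partition of $S_0$. Batches that were labelled separately must also fit together, although most edges between them are never read. Both facts follow from one inequality about the dual of $\mathrm{LP}_t$.

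Fix sets $U,J\subseteq V$ and $J^+,J^-\subseteq J$. A \emph{probe with label} $\ell\in[k]$ is one of the $U\times k$ matrices
\[
T_{im}=\one[m=\ell],\qquad T_{im}=W_{ij}\one[m=\ell],\qquad T_{im}=W_{ij}\one[m\ne\ell]\qquad(j\in J).
\]
The inner products $\langle T,X\rangle$ are the three kinds of quantities in \eqref{eq:lp1}. A pair $(u,v)$ of $U\times k$ matrices is \emph{admissible} if, on the rows in $U$,
\[
u=\sum_Tg_TT+\sum_{\ell=1}^k\lambda_\ell\,W(\one_{J^+}-z_\ell)\,e_\ell^\top,\qquad
v=\sum_Tg'_TT+\lambda_0\,W(\one_{J^-}-z_0)\,e_1^\top,
\]
where the coefficients are nonnegative, $z_0\in[0,1]^{J^-}$, $z_1,\dots,z_k\in[0,1]^{J^+}$, and
\begin{equation}\label{eq:adm}
\sum_T(g_T+g'_T)+\sum_{\ell=0}^k\lambda_\ell(1+|z_\ell|)\le1,\qquad
\min_\ell u_{i\ell}\le2,\quad\max_\ell v_{i\ell}\le1\quad(i\in U).
\end{equation}
Note that a complement $\one-z_\ell$ is charged only $1+|z_\ell|$, however large it is.

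\begin{lemma}[Batch comparison]\label{lem:comp}
Let $N=6b$ and $|U|,|J|\le N$. Split $U$ into $U_+$ and $U_-$ by independent fair coins. With probability at least $1-N^{-12}$, every admissible pair with $k\le N$ satisfies
\[
\sum_{i\in U_+}\min_\ell\big[(1-\eta)u_{i\ell}-(1+\eta)v_{i\ell}\big]\le\sum_{i\in U_-}\min_\ell\,[u_{i\ell}-v_{i\ell}]+\Lambda .
\]
\end{lemma}

The proof is in Appendix~\ref{app:comp}. The next two lemmas and the theorem are derived from it in Appendix~\ref{app:ext}.

\begin{lemma}[Feasibility]\label{lem:feas}
Fix $t\ge1$. With probability at least $1-b^{-10}$, the program $\mathrm{LP}_t$ is feasible for every partition of $S_0$.
\end{lemma}

\begin{lemma}[Unseen batches]\label{lem:unseen}
Fix $t\ge1$ and $t'\ge0$. With probability at least $1-b^{-10}$, for every partition of $S_0$, every $X$ satisfying \eqref{eq:lp1}, and every $\ell$,
\begin{align}
\sum_{j\in S_{t'}}\Big[(Wa_\ell)_j-\gamma^3\big((Wx_\ell)_j+\Lambda\big)\Big]_+&\le4\Lambda\sigma_\ell,\label{eq:un1}\\
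\sum_{j\in S_{t'}}\Big[(W\bar x_\ell)_j-\gamma^5\big((W\bar a_\ell)_j+3\Lambda\big)\Big]_+&\le10\Lambda\sigma_\ell.\label{eq:un2}
\end{align}
\end{lemma}

\begin{theorem}[Minibatch extension]\label{thm:ext}
For every graph $G$, the following holds with probability at least $1-b^{-2}$ over the batches. For every $k$ and every partition $A_1,\dots,A_k$ of $S_0$, any matrix $P$ built by Algorithm~\ref{alg} satisfies, for all $\ell$,
\begin{align}
\big|\,p|P_\ell|-|A_\ell|\,\big|&\le2\eta|A_\ell|+3\Lambda,\label{eq:size}\\
p^2\cut(P_\ell)&\le(1+O(\eta))\cut_0(A_\ell)+O(\Lambda\sigma_\ell),\label{eq:cut}\\
\inn(A_\ell)&\le(1+O(\eta))\,p^2\inn(P_\ell)+O(\Lambda\sigma_\ell).\label{eq:int}
\end{align}
\end{theorem}

\paragraph{Interpretation}
The partition may be chosen after the batch is seen, by any procedure. If its clusters have at least $\Lambda/\eta$ points each, then \eqref{eq:size} and \eqref{eq:cut} give
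\[
p\sum_\ell\frac{\cut(P_\ell)}{|P_\ell|}\le(1+O(\eta))\sum_\ell\rho_0(A_\ell)+O(k\Lambda).
\]
So a small ratio cut on one batch certifies that the PRCut loss can be made small on the full dataset.

\subsection{From probabilities to clusters}

Rounding preserves these bounds, as we show in Appendix~\ref{app:round}.

\begin{theorem}[Cluster-by-cluster guarantee]\label{thm:round}
With probability at least $1-2b^{-2}$ over the batches, for every $k$, every partition of $S_0$ and every $\ell$, the output of Algorithm~\ref{alg} satisfies
\begin{align*}
\E\,\phi(C_\ell)&\le(1+O(\eta))\,\phi_0(A_\ell)+O(\Lambda/c),\\
p\,\E\,\rho(C_\ell)&\le(1+O(\eta))\,\rho_0(A_\ell)+O(\Lambda)\qquad\text{if }|A_\ell|\ge\Lambda/\eta .
\end{align*}
The expectations are over the rounding. The first bound has no size condition.
\end{theorem}

\subsection{Computational and memory footprint}

Algorithm~\ref{alg} holds three batches at a time and reads $O(nb)$ similarities in expectation. On batches of size $O(b)$, each program has $O(bk)$ variables and constraints, with $k\le|S_0|$. The only NP-hard step is to cluster $S_0$.

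\section{REQUIRED BATCH SIZE}

We now compare the optimum of a batch with that of the graph. The proofs are in Appendix~\ref{app:value}.

\begin{theorem}[Optimal values]\label{thm:value}
\leavevmode
\begin{enumerate}
\item[(a)] For every graph and every $k\le b/2$, with $\varphi=\NC_k(G)/k$,
\[
\E\left|\frac{\NC_k(G_0)}{k}-\varphi\right|=O\left(\sqrt{\frac{\varphi\log^5b}{c}}+\frac{\log^5b}{c}\right).
\]
\item[(b)] Let $m=\Lambda/\eta$. Suppose $\RC_k(G)$ is attained by clusters with at least $2m/p$ vertices each. Let $\widehat R$ be the least ratio cut of $G_0$ over partitions into $k$ clusters with at least $m$ vertices each. With probability at least $0.9$,
\[
\big|\widehat R-p\RC_k(G)\big|=O\big(\eta\,p\RC_k(G)+k\Lambda\big).
\]
\end{enumerate}
\end{theorem}

Let $\varepsilon\in(0,1)$ and let $K$ be a large absolute constant. Suppose that
\begin{equation}\label{eq:cond}
c\varphi\ge K\varepsilon^{-2}\log^5b .
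\end{equation}
By (a) and Markov's inequality, $\NC_k(G_0)=(1\pm\varepsilon/3)\NC_k(G)$ with probability at least $0.99$. Apply Theorem~\ref{thm:round} with $\eta$ a small multiple of $\varepsilon$. With probability at least $0.9$, every $\alpha$-approximate solution on $G_0$ then extends to one of expected value at most $\alpha(1+\varepsilon)\NC_k(G)$. Under the size condition of (b), the same holds for the ratio cut with $p\RC_k(G)/k$ in place of $c\varphi$.

Some size condition is needed in (b), because an optimal ratio cut can consist of outliers that the batch misses. For regular graphs it can be dropped. Under \eqref{eq:cond} all degrees in $G_0$ are then $(1\pm\varepsilon/3)c$ with high probability, so (a) gives $\RC_k(G_0)=(1\pm\varepsilon)p\RC_k(G)$ with probability at least $0.9$.

Finally, \eqref{eq:cond} cannot be weakened by more than the logarithmic factor. This is so at every order of magnitude of $\varphi$, already for $k=2$, and for any estimator.

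\begin{proposition}[Lower bound]\label{prop:lower}
Let $\theta\in(0,1/4]$ and $\varepsilon\in(0,1/10]$, and let $b\le1/(100\,\theta\varepsilon^2)$ be an even integer. For all large $B$ and every estimator that sees only $G_0$, there is a regular graph with $c\in[b/3,b/2]$ and $\NC_2(G)/2\in[\theta/5,\theta/3]$ on which the estimate falls outside $(1\pm\varepsilon)\NC_2(G)$ with probability at least $1/3$. The same holds for $\RC_2(G)$, and the optimal cut is a bisection.
\end{proposition}

\section{Conclusion and future work}

A minibatch preserves the optimal normalized cut, and the optimal ratio cut with clusters that it can see, once each vertex has polylogarithmically many cut edges in it on average. Every clustering of such a batch can be carried to the full graph through a probabilistic assignment.

Our constants are large, so the bounds do not certify the batch sizes used in practice. We also do not show that gradient descent finds a good cut of the batch. It remains to find the right power of the logarithm, and to decide whether a few stochastic gradient steps can replace each linear program.

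\begin{thebibliography}{99}\small
\bibitem[Alon et al.(2003)]{afkk} N. Alon, W. Fernandez de la Vega, R. Kannan, M. Karpinski. Random sampling and approximation of MAX-CSPs. \emph{J. Comput. Syst. Sci.}, 2003.
\bibitem[Arora et al.(1999)]{akk} S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. Syst. Sci.}, 1999.
\bibitem[Barak et al.(2011)]{bhhs} B. Barak, M. Hardt, T. Holenstein, D. Steurer. Subsampling mathematical relaxations and average-case complexity. \emph{SODA}, 2011.
\bibitem[Bei and Wu(2026)]{bw} X. Bei, W. Wu. The optimizer's windfall: Bounding hindsight gain under random restrictions. arXiv:2611.03468.
\bibitem[Bender and Krauthgamer(2026)]{bk} I. Bender, R. Krauthgamer. Optimal sample complexity for Max-Cut. arXiv:2611.03205.
\bibitem[Blais and Seth(2023)]{bs} E. Blais, C. Seth. Testing graph properties with the container method. \emph{FOCS}, 2023.
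\bibitem[Chen et al.(2022)]{ckl} Y. Chen, S. Khanna, H. Li. On weighted graph sparsification by linear sketching. \emph{FOCS}, 2022. arXiv:2209.07729, Section 11.
\bibitem[Dudley(1967)]{dudley} R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.}, 1967.
\bibitem[Feige and Schechtman(2002)]{fs} U. Feige, G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. \emph{Random Struct. Algorithms}, 2002.
\bibitem[Garc\'ia Trillos et al.(2016)]{gt} N. Garc\'ia Trillos, D. Slep\v{c}ev, J. von Brecht, T. Laurent, X. Bresson. Consistency of Cheeger and ratio graph cuts. \emph{JMLR}, 2016.
\bibitem[Ghriss(2025)]{ghriss} A. Ghriss. Beyond spectral clustering: Probabilistic cuts for differentiable graph partitioning. arXiv:2511.02272.
\bibitem[Ghriss and Monteleoni(2025)]{prcut} A. Ghriss, C. Monteleoni. Deep clustering via probabilistic ratio-cut optimization. \emph{AISTATS}, 2025. arXiv:2502.03405.
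\bibitem[Goldreich et al.(1998)]{ggr} O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. \emph{J. ACM}, 1998.
\bibitem[Gowers(2010)]{gowers} W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn--Banach theorem. \emph{Bull. London Math. Soc.}, 2010.
\bibitem[Hagen and Kahng(1992)]{hk} L. Hagen, A. Kahng. New spectral methods for ratio cut partitioning and clustering. \emph{IEEE Trans. CAD}, 1992.
\bibitem[He(2026)]{he} S. He. Testing MAX-CUT in the adjacency matrix model: Tight non-adaptive bounds and a cubic adaptive lower bound. arXiv:2611.00682.
\bibitem[Karger(1999)]{karger} D. Karger. Random sampling in cut, flow, and network design problems. \emph{Math. Oper. Res.}, 1999.
\bibitem[Liang et al.(2015)]{lrs} T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.
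\bibitem[Pisier(1981)]{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.
\bibitem[Reingold et al.(2008)]{rttv} O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. \emph{FOCS}, 2008.
\bibitem[Rudelson and Vershynin(2007)]{rv} M. Rudelson, R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. \emph{J. ACM}, 2007.
\bibitem[Seth(2025)]{seth} C. Seth. A tolerant independent set tester. arXiv:2503.21441.
\bibitem[Shaham et al.(2018)]{sn} U. Shaham, K. Stanton, H. Li, B. Nadler, R. Basri, Y. Kluger. SpectralNet: Spectral clustering using deep neural networks. \emph{ICLR}, 2018.
\bibitem[Shi and Malik(2000)]{sm} J. Shi, J. Malik. Normalized cuts and image segmentation. \emph{IEEE TPAMI}, 2000.
\bibitem[Srebro et al.(2010)]{sst} N. Srebro, K. Sridharan, A. Tewari. Smoothness, low noise and fast rates. \emph{NeurIPS}, 2010.
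\end{thebibliography}

\appendix

\section{Proofs for the batch comparison}\label{app:comp}

Let $L=\log N$. Put $\epsilon_i=1$ for $i\in U_+$ and $\epsilon_i=-1$ for $i\in U_-$.

\subsection{Two tail bounds}

For a fixed vector $w$ and $\beta,q>0$, the inequality $\E e^{\beta\langle\epsilon,w\rangle}\le e^{\beta^2\|w\|_2^2/2}$ gives
\begin{equation}\label{eq:hoef}
\Pr\Big(\langle\epsilon,w\rangle>\tfrac\beta2\|w\|_2^2+\tfrac q\beta\Big)\le e^{-q}.
\end{equation}

Next, let $rZ$ be a linear combination of independent Poisson variables with coefficients in $[0,1]$, and let $z=\E Z$. Then
\begin{equation}\label{eq:pois}
\Pr\big(|\sqrt Z-\sqrt z|>\delta\big)\le2e^{-r\delta^2}.
\end{equation}
This is trivial if $z=0$. Otherwise, convexity gives $\E e^{\theta rZ}\le\exp(rz(e^\theta-1))$ for all real $\theta$. For $y>0$, take $e^\theta=\sqrt{y/z}$ and use $\theta\ge1-e^{-\theta}$. The Chernoff exponent at $y$, for either tail, is $r(z(e^\theta-1)-\theta y)\le-r(\sqrt y-\sqrt z)^2$.

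\subsection{Uniform deviation bound}

For an admissible pair, let $\ell(i)$ be the smallest minimizer of $u_{i\ell}-v_{i\ell}$, and put
\[
f_i=u_{i\ell(i)}-v_{i\ell(i)},\qquad\mu_i=u_{i\ell(i)}+v_{i\ell(i)}.
\]
By \eqref{eq:adm} we have $f_i\le2$, so $|f_i|\le\mu_i=f_i+2v_{i\ell(i)}\le4$.

\begin{lemma}[Offset deviation]\label{lem:dev}
Fix $\kappa\in(0,1]$. With probability at least $1-N^{-12}$, all admissible pairs with $k\le N$ satisfy
\[
\langle\epsilon,f\rangle\le\kappa\sum_{i\in U}\mu_i+O(L^4/\kappa).
\]
\end{lemma}

\begin{proof}
Let $s_*=\lceil\log_2N\rceil$, $\delta_s=2^{-s}$ and $r_s=5L/\delta_s^2$. Let $\omega$ be a family of independent unit-rate Poisson processes, independent of $\epsilon$. It has one process $\Pi_T$ for each probe and one process $\Pi_j$ for each $j\in J$. All labels share the processes $\Pi_j$.

\emph{Step 1: random sketches.} Fix an admissible pair and its coefficients. At scale $s\in[s_*]$, with $r=r_s$, define $\hat u,\hat v$ by the substitutions
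\[
g_T\to\frac{\Pi_T(rg_T)}r,\qquad g'_T\to\frac{\Pi_T(rg'_T)}r,\qquad\lambda_\ell(1-z_{\ell j})\to\frac{\Pi_j(r\lambda_\ell(1-z_{\ell j}))}r .
\]
Here $j$ ranges over $J^-$ if $\ell=0$ and over $J^+$ otherwise. Let
\[
\nu_s=\sum_T\big[\Pi_T(rg_T)+\Pi_T(rg'_T)\big]+\sum_{\ell=0}^k\sum_j\big[\Pi_j(r\lambda_\ell)-\Pi_j(r\lambda_\ell(1-z_{\ell j}))\big].
\]
The second sum counts only the points that $z_\ell$ removes. Hence $\E\nu_s\le r_s$ by \eqref{eq:adm}. Consider three events.
\begin{enumerate}
\item[(i)] At every scale and entry, $|\sqrt{\hat u}-\sqrt u|\le\delta_s$ and $|\sqrt{\hat v}-\sqrt v|\le\delta_s$.
\item[(ii)] $\sum_s\delta_s^2\nu_s\le20Ls_*$.
\item[(iii)] $\sum_{j\in J}\Pi_j(r_{s_*})\le200LN^3$.
\end{enumerate}
Each entry uses each process at most once, so \eqref{eq:pois} applies, and (i) fails with probability at most $4N^2s_*N^{-5}\le1/10$. Since $r_{s_*}\le20LN^2$, Markov's inequality bounds the failure probabilities of (ii) and (iii) by $1/4$ and $1/10$. All three events therefore hold with probability greater than $1/2$.

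\emph{Step 2: pointwise accuracy.} With $\delta=\delta_s$, define
\[
\hat f_i=\min_\ell\Big[\big(\sqrt{\hat u_{i\ell}}+\delta\big)^2-\big(\sqrt{\hat v_{i\ell}}-\delta\big)_+^2\Big],\qquad
f^s_i=\hat f_i\,\one\big[|\hat f_i|>11\delta^2\big].
\]
Set $f^0=0$ and $\nu_0=0$. Under (i), the bracket is at least $u_{i\ell}-v_{i\ell}$ for each $\ell$. It is also at most $u_{i\ell}-v_{i\ell}+4\delta(\sqrt{u_{i\ell}}+\sqrt{v_{i\ell}})+4\delta^2$. Using the upper bound at $\ell(i)$ gives
\[
f_i\le\hat f_i\le f_i+6\delta\sqrt{\mu_i}+4\delta^2 .
\]
If $\mu_i\le\delta^2$, then $|\hat f_i|\le11\delta^2$. In that case $f_i^s=0$ and $|f_i|\le\delta\sqrt{\mu_i}$. If $\mu_i>\delta^2$, then $|\hat f_i-f_i|\le10\delta\sqrt{\mu_i}$, and the threshold adds at most $11\delta\sqrt{\mu_i}$. So
\begin{equation}\label{eq:acc}
|f_i^s-f_i|\le21\delta_s\sqrt{\mu_i}.
\end{equation}
This also holds for $s=0$, because $|f_i|\le\mu_i\le4$.

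\emph{Step 3: counting.} Fix $k$, $s\ge1$, and an $\omega$ satisfying (iii), an event that does not depend on the pair. The vector $\Pi(y)=(\Pi_j(y))_{j\in J}$ takes at most $N^5$ values for $0\le y\le r_{s_*}$. We encode $f^s$ as follows.

List the $\nu_s$ counted points. Each is described either by a probe and a choice of $u$ or $v$, or by a pair $(j,\ell)$. This gives at most $8N^2$ options, each of which names an index $\ell$. With each point record $\Pi(r\lambda_\ell)$ for that index. Also record $\Pi(r\lambda_0)$ and $\Pi(r\lambda_1)$. Call a label in $[k]$ \emph{marked} if it equals $1$ or is named in the list. The record determines the marked columns of $\hat u$ and $\hat v$.

On the unmarked columns, $\hat v$ and the probe part of $\hat u$ are determined by the record and do not depend on the label. The rest of $\hat u$ equals $r^{-1}\sum_{j\in J^+}W_{ij}\Pi_j(r\lambda_\ell)$, which is nondecreasing in $\lambda_\ell$. So among the unmarked labels, only one with the least $\lambda_\ell$ matters in the minimum. Record its vector $\Pi(r\lambda_\ell)$, or record that no label is unmarked.

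It follows that, when $\nu_s=\nu$, the vector $f^s$ belongs to a set $\mathcal F_{s,\nu}$ that depends only on $\omega$ and $k$, and
\[
|\mathcal F_{s,\nu}|\le(8N^7)^\nu N^{10}(N^5+1)\le N^{8(\nu+2)}.
\]
Put $\mathcal F_{0,\nu}=\{0\}$.

\emph{Step 4: chaining.} Let $\beta_s=\kappa/(2000s_*\delta_s^2)$. Consider the inequalities
\begin{equation}\label{eq:link}
\langle\epsilon,w-w'\rangle\le\frac{\beta_s}2\|w-w'\|_2^2+\frac{12L(\nu+\nu'+4)}{\beta_s}
\qquad(w\in\mathcal F_{s,\nu},\ w'\in\mathcal F_{s-1,\nu'}),
\end{equation}
for all $k,s,\nu,\nu'$. For each $\omega$ satisfying (iii), the bound \eqref{eq:hoef} shows that one of them fails with probability at most
\[
Ns_*\sum_{\nu,\nu'\ge0}N^{-4(\nu+\nu'+4)}\le2N^{-14}.
\]
Suppose that they all hold, and that (i)--(iii) hold for our pair. By \eqref{eq:acc},
\[
\|f^s-f^{s-1}\|_2^2\le63^2\delta_s^2\sum_i\mu_i,\qquad\|f-f^{s_*}\|_1\le42 .
\]
Summing \eqref{eq:link} along $f^0,\dots,f^{s_*}$ and using (ii) gives
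\[
\langle\epsilon,f\rangle\le42+\kappa\sum_i\mu_i+\frac{24000Ls_*}{\kappa}\sum_s\delta_s^2(\nu_s+\nu_{s-1}+4)\le\kappa\sum_i\mu_i+O(L^4/\kappa).
\]

Call $\epsilon$ bad if some admissible pair violates this last bound. For each bad $\epsilon$, fix such a pair. By Step 1, with probability greater than $1/2$ over $\omega$, event (iii) holds and some inequality \eqref{eq:link} fails. Fubini's theorem gives $\Pr(\epsilon\text{ is bad})\le4N^{-14}\le N^{-12}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:comp}}

It remains to absorb the term $\kappa\sum_i\mu_i$. Let $R=\lceil\log_2(16N+2)\rceil$ and $\kappa=\eta/(2R+1)$. Assume the event of Lemma~\ref{lem:dev} with parameter $\kappa/2$.

Fix an admissible pair. For $\theta\in[0,\eta]$ let
\[
F_\theta(i)=\min_\ell\big[(1-\theta)u_{i\ell}-(1+\theta)v_{i\ell}\big],
\]
and let $M_\theta(i)$ be the value of $u_{i\ell}+v_{i\ell}$ at the smallest minimizer. The function $F_\theta$ is nonincreasing in $\theta$, and
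\begin{equation}\label{eq:conc}
F_{\theta'}\le F_\theta-(\theta'-\theta)M_\theta .
\end{equation}
The pair $(\frac{1-\theta}2u,\frac{1+\theta}2v)$ is admissible. Its vector $f$ is $F_\theta/2$, and its vector $\mu$ lies between $M_\theta/4$ and $M_\theta$. Hence $M_\theta\le16$ and
\begin{equation}\label{eq:theta}
\sum_{U_+}(F_\theta-\kappa M_\theta)\le\sum_{U_-}(F_\theta+\kappa M_\theta)+O(L^4/\kappa).
\end{equation}

Put $m_q=\sum_{U_-}M_{2\kappa q}\in[0,16N]$ for $0\le q\le R$. Some $q<R$ satisfies $m_{q+1}\le2m_q+1$, since otherwise $m_R+1>2^R\ge16N+2$. Take $\theta=2\kappa(q+1)$. By \eqref{eq:conc},
\[
\sum_{U_-}(F_\theta+\kappa M_\theta)\le\sum_{U_-}F_{2\kappa q}-2\kappa m_q+\kappa m_{q+1}\le\sum_{U_-}F_0+1 .
\]
Since $\theta+\kappa\le\eta$, we also have $F_\theta-\kappa M_\theta\ge F_{\theta+\kappa}\ge F_\eta$. Inserting both bounds in \eqref{eq:theta} gives $\sum_{U_+}F_\eta\le\sum_{U_-}F_0+O(L^5/\eta)$. The last term is at most $\Lambda$ when $K_0$ is large. \qed

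\section{Proofs for the extension}\label{app:ext}

A given batch has more than $2b$ vertices with probability at most $e^{-b/3}$. Lemmas~\ref{lem:feas} and~\ref{lem:unseen} each involve at most four batches. We include this event in their failure probability, so the size hypotheses of Lemma~\ref{lem:comp} may be assumed.

\subsection{Proof of Lemma~\ref{lem:feas}}

Condition on $U=S_0\cup S_t$ and on $S_{\tau(t)}$. This fixes $J=J_t$, and $(U_+,U_-)=(S_t,S_0)$ is a fair split of $U$. Assume the conclusion of Lemma~\ref{lem:comp} with $J^+=U$ and $J^-=\emptyset$. Let $A$ be the assignment matrix of any partition of $S_0$.

Let $z_1,\dots,z_k$ be the columns of any soft assignment on $U$, and put $y_\ell=W(\one_U-z_\ell)$. We claim that some soft assignment $X$ on $S_t$ satisfies \eqref{eq:lp1} and
\begin{equation}\label{eq:aux}
(1-\eta)\,x_\ell^\top y_\ell\le a_\ell^\top y_\ell+\Lambda(1+|z_\ell|)\qquad\text{for all }\ell .
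\end{equation}
These conditions say that each of the affine functions
\[
(1-\eta)\langle T,X\rangle-\langle T,A\rangle,\qquad
\langle T,A\rangle-(1+\eta)\langle T,X\rangle,\qquad
\frac{(1-\eta)x_\ell^\top y_\ell-a_\ell^\top y_\ell}{1+|z_\ell|}
\]
is at most $\Lambda$. By the minimax theorem, it suffices to show that every convex combination of them has minimum at most $\Lambda$ over $X$.

Such a combination equals $\langle(1-\eta)u-(1+\eta)v,X\rangle-\langle u-v,A\rangle$. Here $(u,v)$ has the form given in Section~\ref{sec:comp}, with $\lambda_0=0$, and satisfies the first condition in \eqref{eq:adm}. Thus $v\le1$. Since $\sum_\ell|z_\ell|=|U|$, some $\ell\ge1$ has $\lambda_\ell|U|\le1$, and so $\min_\ell u_{i\ell}\le2$. The pair is therefore admissible. The minimum of the first inner product over $X$ is the left side of Lemma~\ref{lem:comp}. The second inner product is at least $\sum_{i\in S_0}\min_\ell(u_{i\ell}-v_{i\ell})$. This proves the claim.

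Apply the claim once, with arbitrary $z_\ell$, to get some $X'$ satisfying \eqref{eq:lp1}. Apply it again with $z_\ell=a_\ell+x'_\ell$ to get $X$. Drop the index $\ell$. Now $y=W\bar a+W\bar x'$, so \eqref{eq:sym} gives, on $U$,
\[
2W\bar a\le\gamma(y+\Lambda),\qquad y\le2\gamma(W\bar a+\Lambda).
\]
Also $|x|\le\gamma\sigma$ and $1+|z|\le2\gamma\sigma$. Together with \eqref{eq:aux}, these bounds give
\[
x^\top W\bar a\le\tfrac\gamma2\big(x^\top y+\gamma\Lambda\sigma\big)
\le\tfrac{\gamma^2}2\big(a^\top y+2\gamma\Lambda\sigma+\Lambda\sigma\big)
\le\gamma^3\big(a^\top W\bar a+3\Lambda\sigma\big).
\]
This is \eqref{eq:lp2}. \qed

\subsection{Proof of Lemma~\ref{lem:unseen}}

If $t'\in\{0,t,\tau(t)\}$, both sums vanish by \eqref{eq:sym} and \eqref{eq:lp1}. Otherwise, let $d^0=W\one_{S_0}$ and $d^t=W\one_{S_t}$. We use two events.

First, condition on $S_0\cup S_t$ and on $S_{t'}$. For $j\in S_{t'}$, the difference $d_j^t-d_j^0$ is a sum of weights with independent fair signs. By \eqref{eq:hoef} with $\beta=\eta$, it is at most $\frac\eta2(d_j^t+d_j^0)+12L/\eta$, except with probability $N^{-12}$. So with probability at least $1-N^{-11}$,
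\begin{equation}\label{eq:deg}
d_j^t\le\gamma(d_j^0+\Lambda)\qquad\text{for all }j\in S_{t'} .
\end{equation}

Second, condition on $S_0$, on $S_t$, and on $U=S_{\tau(t)}\cup S_{t'}$. Then $(U_+,U_-)=(S_{\tau(t)},S_{t'})$ is a fair split. Take $J=S_0\cup S_t$, $J^+=S_0$ and $J^-=S_t$. Apply Lemma~\ref{lem:comp} to $U$ and to each set $U_h=\{j\in U:d_j^t\le h\}$ with $h$ a positive integer. There are at most $N+1$ distinct such sets. The total failure probability of both events is below $b^{-10}$.

Fix a partition, a matrix $X$ and a cluster, and drop the index $\ell$. Recall that $|x|\le\gamma\sigma$ and $\gamma\le10/9$. We use pairs with two columns, the second of which is zero in both $u$ and $v$. If the first columns satisfy $u\ge\gamma^2v$ on $U_+$, the left side of Lemma~\ref{lem:comp} is zero. The lemma then gives
\begin{equation}\label{eq:two}
\sum_{U_-}[v-u]_+\le\Lambda .
\end{equation}

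On $U$, take
\[
u=\frac{\gamma^3(Wx+\Lambda)}{4\sigma},\qquad v=\frac{Wa}{4\sigma}.
\]
These are combinations of probes with total coefficient at most $(\gamma^3(\gamma+1)+1)/4\le1$. They satisfy $u\ge\gamma^2v$ on $U_+$ by \eqref{eq:sym} and \eqref{eq:lp1}. Now \eqref{eq:two} is \eqref{eq:un1}.

Next let $h=\lceil5\sigma\rceil\le6\sigma$. On $U_h$, take
\[
u=\frac{\gamma^3(W\bar a+\Lambda)}h,\qquad v=\frac{W\bar x}h,
\]
with $z_1=a$ and $z_0=x$. The sum in \eqref{eq:adm} is $[\gamma^3(1+|a|+\Lambda)+1+|x|]/h\le1$, and $v\le d^t/h\le1$ on $U_h$. Again $u\ge\gamma^2v$ on $U_+$. By \eqref{eq:two}, the vertices with $d_j^t\le h$ contribute at most $6\Lambda\sigma$ to \eqref{eq:un2}.

Finally, let $j\in S_{t'}$ have $d_j^t>h$. By \eqref{eq:deg}, $d_j^0\ge3\sigma$. Hence $(Wa)_j\le\sigma\le(W\bar a)_j$. Let $\xi_j$ be the $j$th term of \eqref{eq:un1}, so that $(Wx)_j\ge\gamma^{-3}(Wa)_j-\Lambda-\xi_j$. Then
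\begin{align*}
(W\bar x)_j=d_j^t-(Wx)_j&\le\gamma(W\bar a)_j+(\gamma-\gamma^{-3})(Wa)_j+3\Lambda+\xi_j\\
&\le\gamma^5(W\bar a)_j+3\Lambda+\xi_j ,
\end{align*}
because $2\gamma\le\gamma^5+\gamma^{-3}$. These vertices contribute at most $\sum_j\xi_j\le4\Lambda\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:ext}}

Call an ordered pair $(t,t')$ \emph{good} if three conditions hold:
\begin{itemize}
\item $|S_0|\le2b$;
\item the conclusion of Lemma~\ref{lem:feas} holds for each nonzero member of the pair;
\item if $t\ge1$, the conclusion of Lemma~\ref{lem:unseen} holds for $(t,t')$.
\end{itemize}
This does not depend on the partition. A pair is bad with probability $O(b^{-10})$. Let
\[
\Xi=B^{-2}\sum_{(t,t')\text{ bad}}(|S_t|+2b)(|S_{t'}|+2b).
\]
Since $\E|S_t|^4=O(b^4)$, the Cauchy--Schwarz inequality gives $\E\Xi=O(b^{-3})$. So $\Xi\le1$ with probability at least $1-b^{-2}$. Assume this. Then the fraction of bad pairs is at most $1/(4b^2)$. In particular $|S_0|\le2b$.

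Fix a partition and a cluster, and drop the index $\ell$. Let $x^t$ be the restriction of the column $P$ to $S_t$, so that $x^0=a$. Observe that $x^0$ trivially satisfies \eqref{eq:lp1}, \eqref{eq:lp2}, \eqref{eq:un1} and \eqref{eq:un2}.

Let $(t,t')$ be good. The entries of $x^{t'}$ lie in $[0,1]$ and sum to at most $\gamma\sigma$. By \eqref{eq:un2} for $t$, and then \eqref{eq:lp2} for $t'$,
\[
(x^{t'})^\top W\bar x^t\le\gamma^5(x^{t'})^\top W\bar a+O(\Lambda\sigma)\le\gamma^8\cut_0(A)+O(\Lambda\sigma).
\]
By \eqref{eq:lp1} for $t'$ at the observers in $S_0$, and then \eqref{eq:un1} for $t$,
\[
\inn(A)\le\gamma\,a^\top Wx^{t'}+O(\Lambda\sigma)\le\gamma^4(x^{t'})^\top Wx^t+O(\Lambda\sigma).
\]
Also $\big||x^t|-|A|\big|\le2\eta|A|+2\Lambda$ by \eqref{eq:sym}.

The averages of $(x^{t'})^\top W\bar x^t$, $(x^{t'})^\top Wx^t$ and $|x^t|$ over all $B^2$ pairs are $p^2\cut(P)$, $p^2\inn(P)$ and $p|P|$. For a bad pair, the left side of each of the three inequalities is at most $(|S_t|+2b)(|S_{t'}|+2b)$. Averaging therefore adds at most $\Xi\le1\le\Lambda$ to each error term. \qed

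\subsection{Proof of Theorem~\ref{thm:round}}\label{app:round}

Let $Z$ be a sum of $q$ independent Bernoulli variables with means $\alpha_i$ and average mean $\bar\alpha>0$. \citet{prcut} show that
\begin{equation}\label{eq:inv}
\E\frac1{1+Z}=\int_0^1\prod_i(1-\alpha_iy)\,dy\le\frac1{(q+1)\bar\alpha}.
\end{equation}
For conductance we use the following bound, which allows arbitrary degrees.

\begin{lemma}[Conductance expectation]\label{lem:cs}
Let $\xi\in\{0,1\}^V$ have independent entries with mean $\pi$, and let $Y=\xi^\top W\xi$. Let $Q\ge0$ be any random variable with $0<\E(Q+Y)<\infty$. With the convention $0/0=1$,
\[
\E\frac Q{Q+Y}\le\frac{\E Q+2+4|\pi|}{\E Q+\E Y}.
\]
\end{lemma}

\begin{proof}
We may assume $\E Y>0$. Only edges with a common endpoint are correlated, so
\[
\Var Y\le2\E Y+4\sum_i\pi_i(W\pi)_i^2\le(2+4|\pi|)\,\E Y .
\]
Hence $\Var\sqrt Y\le\E(\sqrt Y-\sqrt{\E Y})^2\le\Var Y/\E Y\le2+4|\pi|$. By Cauchy--Schwarz,
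\[
\E\Big[1-\frac Q{Q+Y}\Big]\,\E[Q+Y]\ge(\E\sqrt Y)^2\ge\E Y-2-4|\pi|.\qedhere
\]
\end{proof}

Assume the event of Theorem~\ref{thm:ext} and drop the index $\ell$.

\emph{Ratio.} Let $Z_{ij}=|C\setminus\{i,j\}|$, whose mean is at least $|P|-2$. If $|A|\ge\Lambda/\eta$, then \eqref{eq:size} gives $p(|P|-2)\ge(1-6\eta)|A|$, and $\sigma\le2|A|$. By \eqref{eq:inv},
\[
\E\rho(C)=\sum_{i\ne j}W_{ij}P_i(1-P_j)\,\E\frac1{1+Z_{ij}}\le\frac{\cut(P)}{|P|-2}.
\]
The claim now follows from \eqref{eq:cut}.

\emph{Conductance.} The claim is trivial if $c<\Lambda$. Whenever $c\ge\log^5b$, the Chernoff bound shows that the expected number of vertices of $G_0$ with degree below $c/2$ is at most $be^{-c/8}\le b^{-2}$. So we may assume that
\begin{equation}\label{eq:mindeg}
\text{every degree in $G_0$ is at least }c/2 .
\end{equation}
Then $D=\cut_0(A)+\inn(A)\ge c|A|/2$. If $|A|\le\Lambda$, then $\phi_0(A)\ge1-|A|^2/D\ge1-2\Lambda/c$, and the claim is again trivial.

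Otherwise $\Lambda\sigma\le4\Lambda D/c$. By \eqref{eq:cut} and \eqref{eq:int}, there are $\Gamma=1+O(\eta)\ge1$ and $\zeta=O(\Lambda/c)$ such that
\[
p^2\cut(P)\le Q':=\Gamma\cut_0(A)+\zeta D,\qquad p^2\inn(P)\ge Y':=\Gamma^{-1}\inn(A)-\zeta D .
\]
Since $Q'+Y'\ge D/\Gamma$,
\[
\frac{\cut(P)}{\cut(P)+\inn(P)}\le\frac{Q'}{Q'+Y'}\le\Gamma^2\phi_0(A)+\Gamma\zeta .
\]
The first inequality holds by monotonicity if $Y'\ge0$, and because its right side exceeds $1$ otherwise.

Apply Lemma~\ref{lem:cs} with $\xi=\one_C$ and $Q=\cut(C)$. We have $\E Q=\cut(P)$ and $\E Y=\inn(P)$, whose sum is at least $d_{\min}|P|$. Also $|P|\ge|A|\ge1$. So rounding adds at most $6/d_{\min}\le6/c$. \qed

\section{Proofs for the batch size}\label{app:value}

\subsection{Proof of Theorem~\ref{thm:value}(a)}

We may assume $c\ge\log^5b$. We first show that every fixed nonempty set $C\subseteq V$ satisfies
\begin{equation}\label{eq:easy}
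\E\,\phi_0(C\cap S_0)\le\phi(C)+6/c .
\end{equation}
If $p|C|<1$, then $\phi(C)\ge1-|C|/d_{\min}\ge1-1/c$ and there is nothing to prove. Otherwise apply Lemma~\ref{lem:cs} with $\pi=p\one_C$ and $Q=\cut_0(C\cap S_0)$. The error is at most $6p|C|/(p^2d_{\min}|C|)=6/c$.

Restrict an optimal partition of $G$ to $S_0$. Empty parts count as $1$ in \eqref{eq:easy}. Except with probability $O(b^{-2})$, we have $|S_0|\ge k$ and \eqref{eq:mindeg}. We can then replace each empty part by a singleton, of conductance $1$, taken from a part $A$ of size $s\ge2$.

To bound the cost, consider the $s$ ways to delete one vertex from $A$. The internal weights sum to $(s-2)\inn(A)$. The volumes in $G_0$ sum to $(s-1)D$, where $D\ge sc/2$ is the volume of $A$. So some deletion raises $\phi_0(A)$ by at most $\inn(A)/((s-1)D)\le2/c$. Since $c\le b$, we obtain
\[
\E\NC_k(G_0)/k\le\varphi+O(1/c).
\]

In the other direction, apply Theorem~\ref{thm:round} to an optimal partition of $G_0$. The extended clusters are nonempty, so their total conductance is at least $k\varphi$. Hence
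\[
\E\big[\varphi-\NC_k(G_0)/k\big]_+=O(\eta\varphi+\Lambda/c).
\]
Using $|y|=y+2[-y]_+$, we get $\E|\NC_k(G_0)/k-\varphi|=O(\eta\varphi+\log^5b/(\eta c))$. Choose $\eta=\min\{1/10,\sqrt{\log^5b/(c\varphi)}\}$. \qed

\subsection{Proof of Theorem~\ref{thm:value}(b)}

Put $R=p\RC_k(G)$. The hypothesis gives $2km\le b$, so $k\le b$ and $\eta\ge b^{-1/2}$. Let $\mathcal E$ be the event that the conclusion of Theorem~\ref{thm:round} holds and that each optimal cluster has at least $m$ points in $S_0$. Then
\[
\Pr(\mathcal E^c)\le2b^{-2}+ke^{-m/4}\le3b^{-2}\le\eta .
\]
For a fixed set $C$, count an empty intersection as zero. By \eqref{eq:inv},
\[
\E\,\rho_0(C\cap S_0)=p^2\cut(C)\,\E\frac1{1+\mathrm{Bin}(|C|-1,p)}\le p\,\rho(C).
\]
Hence $\E[\widehat R\one_{\mathcal E}]\le R$.

On $\mathcal E$, Theorem~\ref{thm:round} gives $\widehat R\ge R-H$ for a deterministic $H=O(\eta R+k\Lambda)$, which we take larger than $\eta R$. The nonnegative variable $(\widehat R-R+H)\one_{\mathcal E}$ has mean at most $H+R\Pr(\mathcal E^c)\le2H$. By Markov's inequality it exceeds $40H$ with probability at most $1/20$. \qed

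\subsection{Proof of Proposition~\ref{prop:lower}}

Let $h=n/2$ and $V=[h]\times\{1,2\}$. Given $\beta\in\{0,1\}^h$, put $w_{ij}=(\beta_i+\beta_j)/8$. For $i\ne j$, join $(i,e)$ and $(j,e')$ with weight $1-w_{ij}$ if $e=e'$ and with weight $w_{ij}$ otherwise. The graph is $(h-1)$-regular, so $c\in[b/3,b/2]$. The cut between its two halves has weight $F=|\beta|(h-1)/4$.

Suppose $|\beta|\le3h/4$. We show that this cut is optimal. Take any nontrivial bipartition $(C,\bar C)$. In each half choose a majority side, and let $q$ be the total number of minority vertices. The edges inside the halves contribute at least $3hq/8$ to $\cut(C)$.
\begin{itemize}
\item If the two majorities lie on opposite sides, the edges between the halves contribute at least $F-hq/4$. So $\cut(C)\ge F$, while $|C||\bar C|\le h^2$.
\item If they lie on the same side, then $|C||\bar C|\le2hq$. So $\cut(C)/(|C||\bar C|)\ge3/16\ge F/h^2$.
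\end{itemize}
The ratio cut of $(C,\bar C)$ is $n\cut(C)/(|C||\bar C|)$. Therefore
\[
\NC_2(G)=\frac{\RC_2(G)}{h-1}=\frac{|\beta|}{2h}.
\]

Now draw the $\beta_i$ independently, either all with mean $\theta$ or all with mean $\theta'=(1+3\varepsilon)\theta$. As $B\to\infty$, $\NC_2(G)$ tends in probability to $\theta/2$ or $\theta'/2$. Since $(1+\varepsilon)\theta<(1-\varepsilon)\theta'$, an estimate within $1\pm\varepsilon$ tells the two cases apart, except with probability $o(1)$.

Given $S_0$, the graph $G_0$ depends on at most $|S_0|$ of the $\beta_i$. So the Kullback--Leibler divergence between its two laws is at most
\[
b\,\frac{(\theta'-\theta)^2}{\theta(1-\theta)}\le12\,b\,\theta\varepsilon^2\le0.12 .
\]
By Pinsker's inequality their total variation distance is below $1/4$. Under one of the two laws, the estimator thus fails with probability at least $3/8-o(1)$. For large $B$, it fails with probability at least $1/3$ on some fixed graph with $|\beta|/(4h)\in[\theta/5,\theta/3]$. \qed

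\end{document}
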